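# Sharp Tradeoff Between Training and Test False Decision Ratios in Two-Armed Trials with Many Candidate Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial that learns an individualized treatment rule gives the inferior treatment to some participants, and its final rule does the same to some future patients. Gao, Liu and Zeng (2022) use simulation to plan sample sizes from these two proportions, called the training and test false decision ratios. We determine how small they can be together. Consider $n$ independent patients, two treatments and rewards in $[-1,1]$, and assume that the optimal rule is one of $N$ known candidates. Let $T>0$ be half the absolute conditional treatment effect. For each $\lambda\in[0,1]$, we construct a design whose test ratio plus $\lambda$ times its training ratio is at most a universal constant times
$$\inf_{h>0}\left\{\frac{\log N}{nh^2}+\mathbb P(T\le h)+\lambda h^2\,\mathbb E\big[T^{-2}\mathbb 1(T>h)\big]\right\}.$$
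The design uses no reward model and no knowledge of $T$. For every distribution of $T$ on $(0,1/4]$, when $n\ge200$ and $N\ge n^2$, an example shows that no design improves this order. For power-law effect sizes with margin exponent $\alpha$, the two optimal worst-case rates are therefore compatible exactly when $\alpha<2$. The same rates hold, up to logarithms, for linear rules in any fixed dimension of at least three with unrestricted covariate distribution. We also show that $\epsilon$-greedy outcome weighted learning, with exploration of order $i^{-\beta}$ for $0\le\beta<1$, can be polynomially worse.

**Keywords:** Contextual bandit, false decision ratio, individualized treatment rule, margin condition, minimax lower bound

## 1. Introduction

The better of two treatments often depends on the patient, and an individualized treatment rule (ITR) describes this dependence through observed covariates. Classification-based methods such as outcome weighted learning (OWL; Zhao et al., 2012) search a class of rules directly. They are attractive when the form of the optimal rule is easier to specify than the mean outcomes.

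Gao et al. (2022) brought this approach into the trial itself. Their sequentially rule-adaptive trial (SRAT) refits OWL after each patient and usually follows the fitted rule. Their upper bounds on training and test regret balance at $n^{-1/6}$, up to logarithms. To choose a sample size, however, they turn to another criterion: the proportions of participants and of future patients who receive their better treatment. Their Figure 5 and Table 1 show a tradeoff between these proportions by simulation. This leaves open whether that tradeoff is forced by the problem or caused by the design.

Regret is now much better understood. Bibaut et al. (2021) proved test regret of order $(n\epsilon)^{-1/2}$ for weighted risk minimization under entropy conditions and exploration level $\epsilon$, matching a lower bound of Zhan et al. (2024). With $N$ candidate rules, contextual bandit algorithms attain average regret of order $\sqrt{\log N/n}$ (Auer et al., 2002; Agarwal et al., 2014). Foster et al. (2020) gave refinements under a reward model and a small disagreement coefficient. Conflicts between cumulative and simple regret were proved by Bubeck et al. (2009) without covariates, and by Krishnamurthy et al. (2023) with covariates and a constant gap between the arms.

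When the gap is constant, regret is proportional to the number of false decisions. When it varies across patients, the two criteria differ. Under a margin condition with exponent $\alpha$, the usual conversion (Rigollet and Zeevi, 2010) turns the optimal regret into a false decision ratio of order $(\log N/n)^{\alpha/(2+2\alpha)}$. We show that this exponent can be improved for every finite $\alpha>0$, and we find the best one.

False decisions have also been studied directly. Goldenshluger and Zeevi (2009) call their expected number the inferior sampling rate. They analyze a parametric one-armed model, in which $\alpha=2$ is also a critical value. Rigollet and Zeevi (2010) treat smooth mean rewards. Without a reward model, Ben-David et al. (2009) and Wu et al. (2023a) bound mistakes when a noisy label is seen in every round, so that exploration is unnecessary. Apple tasting (Helmbold et al., 2000; Chase and Mehalel, 2024) requires exploration but scores decisions against labels that can be observed exactly. In active learning, Hanneke and Yang (2015) found a related dependence of the cost of searching on the noise exponent. To our knowledge, the joint behavior of the two ratios under heterogeneous effects and bandit feedback has not been determined.

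We give matching upper and lower bounds for each distribution of effect sizes, with no logarithmic gap. The upper bound holds for every finite class containing the optimal rule. The lower bound holds for a class of $N\ge n^2$ single-biomarker rules, with $n\ge200$ and effect sizes at most $1/4$. For power-law effect sizes with $\alpha<2$, the training ratio can be of the same order as the best test ratio of a fully randomized trial. For $\alpha\ge2$, a tradeoff remains under every design, and we find its whole curve.

The main difficulty in the upper bound is that a patient's ideal exploration probability depends on an effect size that we cannot estimate. We use the disagreement among weighted candidates in its place. The update combines square-root propensity weighting (as in Hadad et al., 2021), a bonus for candidates that dissent from the recommendation (an idea used by Chase and Mehalel, 2024), and the abstaining experts of Freund et al. (1997). The lower bound hides alternatives at all effect sizes at once, and stops each candidate's likelihood ratio when its posterior probability becomes appreciable.

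Section 2 gives the setting and the design. Section 3 states the bounds and their consequences, and Section 4 discusses their scope. Proofs are in the appendices.

## 2. Methodology

A patient has covariates $\boldsymbol X$ and potential rewards $R^*(1)$ and $R^*(-1)$. Define
$$\tau(\boldsymbol x)=\tfrac12\,\mathbb E[R^*(1)-R^*(-1)\mid\boldsymbol X=\boldsymbol x],\qquad \mathcal D^*=\operatorname{sign}\tau,\qquad T=|\tau(\boldsymbol X)|,$$
where $\operatorname{sign}0=1$. We call $T$ the effect size and write $\nu$ for its distribution.

**Assumption 1 (Sampling)** *The triples $(\boldsymbol X_i,R_i^*(1),R_i^*(-1))$ are independent and identically distributed, the rewards lie in $[-1,1]$, and $T>0$ almost surely.*

### 2.1 False Decision Ratios

A design assigns treatment $a$ to patient $i$ with probability $\pi_i(a;\boldsymbol H_{i-1},\boldsymbol X_i)$, and then observes $R_i=R_i^*(A_i)$. The history $\boldsymbol H_{i-1}$ contains the earlier records and any auxiliary randomization. After $n$ patients, the design reports a measurable rule $\hat{\mathcal D}$. Its training and test false decision ratios are
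$$F_{\rm tr}=\frac1n\sum_{i=1}^n\mathbb P\{A_i\ne\mathcal D^*(\boldsymbol X_i)\},\qquad F_{\rm te}=\mathbb P\{\hat{\mathcal D}(\boldsymbol X)\ne\mathcal D^*(\boldsymbol X)\},$$
where $\boldsymbol X$ belongs to a new patient. We study $F_{\rm te}+\lambda F_{\rm tr}$ for $\lambda\in[0,1]$.

The design is given $N\ge2$ candidates $v_1,\dots,v_N$, each mapping covariates to $\{-1,0,1\}$. A zero is an abstention. Throughout, $L=\log N$.

**Assumption 2 (Candidates)** *For some unknown $j^*$, we have $v_{j^*}(\boldsymbol X)\in\{0,\mathcal D^*(\boldsymbol X)\}$ almost surely and $\mathbb P\{v_{j^*}(\boldsymbol X)=0\}\le\eta$.*

A finite class containing $\mathcal D^*$ satisfies this with $\eta=0$. An infinite class can be represented by brackets. A bracket $[l,u]$ with $\{-1,1\}$-valued endpoints gives the candidate $(l+u)/2$, which abstains where $l\ne u$.

### 2.2 A Rule-Adaptive Trial Based on Voting

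As in SRAT, each patient either follows an interim rule or receives the opposite treatment. Here the interim rule is a weighted vote, and the chance of departing from it grows with the weight of the minority. Let $\gamma=\min\{1/2,\sqrt{L/n}\}$.

**Algorithm 1: Voting Trial**

Begin stage $k=1$ with weights $w_1=\dots=w_N=1$. For $i=1,\dots,n$, put $s=2^{-k}$ and proceed as follows.

1. Set $\hat{\mathcal D}_{i-1}=\operatorname{sign}\sum_jw_jv_j$ and observe $\boldsymbol X_i$. Candidate $j$ *votes* if $v_j(\boldsymbol X_i)\ne0$, and *dissents* if $v_j(\boldsymbol X_i)=-\hat{\mathcal D}_{i-1}(\boldsymbol X_i)$.
2. Let $q_i\le1/2$ be the dissenting weight divided by the voting weight, with $q_i=0$ if no candidate votes. Set $\kappa_i=\min\{1/2,\max(\gamma,q_i/\lambda)\}$, with $\kappa_i=1/2$ if $\lambda=0$.
3. Draw $I_i=-1$ with probability $\kappa_i$, and $I_i=1$ otherwise. Assign $A_i=I_i\hat{\mathcal D}_{i-1}(\boldsymbol X_i)$, and let $\pi_i$ be the probability of this assignment.
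4. Compute
$$Y_i=-\frac{I_iR_i}{2\pi_i},\qquad u_i=\min\{\kappa_i,\max(\gamma,\sqrt{s\kappa_i})\},\qquad Z_i=u_iY_i+s.$$
Multiply every dissenting weight by $e^{Z_i}$. Then divide every voting weight by $1+q_i(e^{Z_i}-1)$.
5. If the sum of the $q_i$ in this stage has reached $12L/s$, increase $k$ by one and reset all weights to 1.

Report the majority rule $\hat{\mathcal D}=\operatorname{sign}\sum_{i=1}^n\hat{\mathcal D}_{i-1}$.

The variable $Y_i$ estimates the advantage of dissenting, and the term $s$ in $Z_i$ is the bonus. Step 4 preserves the total weight. Both treatments always have probability at least $\gamma$, and $\lambda=0$ gives a fully randomized trial.

## 3. Theoretical Results

For $h>0$, define
$$\varphi_h(t)=\mathbb 1(t\le h)+\lambda\frac{h^2}{t^2}\mathbb 1(t>h),\qquad \Phi(h)=\int\varphi_h\,d\nu,$$
and
$$\rho_\lambda=\inf_{h>0}\left\{\frac{L}{nh^2}+\Phi(h)\right\}.\tag{1}$$
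The first part of $\varphi_h$ counts patients whose effects are too small to resolve. The second part is the cost of exploration. Obtaining information of order $h^2$ from a patient with effect size $t$ takes a departure probability of order $h^2/t^2$. Only participants bear this cost, which explains the factor $\lambda$.

### 3.1 A Lower Bound for All Designs

**Example 1** *Let $\boldsymbol X=(T,\xi_1,\dots,\xi_N)\in(0,1/4]\times\{0,1\}^N$. The single-biomarker rules are $\mathcal D_j(\boldsymbol X)=2\xi_j-1$. Given a function $g$ with values in $[0,1/2]$, draw $T\sim\nu$, and then draw the $\xi_j$ independently from ${\rm Bernoulli}(g(T))$. In problem $j$, treatment $-1$ gives reward zero, and treatment $1$ gives a reward in $\{-1,1\}$ with mean $2T\mathcal D_j(\boldsymbol X)$. Thus $\mathcal D^*=\mathcal D_j$, and the effect size has distribution $\nu$.*

**Theorem 1** *Let $n\ge200$, $N\ge n^2$ and $\lambda\in[0,1]$, and let $\nu$ be any distribution on $(0,1/4]$. There is a function $g$ such that every design satisfies*
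$$F_{\rm te}+\lambda F_{\rm tr}\ge2^{-15}\rho_\lambda$$
*in at least one of the $N$ problems of Example 1.*

The design in this theorem may know the covariate distribution and every patient's effect size. It needs no positivity constraint, and it may report a rule outside the class.

**Remark 2** *Any design can report the rule $\operatorname{sign}\{n^{-1}\sum_i\pi_i(1;\boldsymbol H_{i-1},\cdot)-1/2\}$. This rule errs only where the average probability of a false assignment is at least $1/2$, so $F_{\rm te}\le2F_{\rm tr}$. Theorem 1 with $\lambda=1$ therefore gives $F_{\rm tr}\ge2^{-15}\rho_1/3$ in some problem, even when test performance is of no concern.*

### 3.2 Performance Guarantee for the Voting Trial

Write $\mathcal V(\mathcal D)$ for the mean reward under a rule $\mathcal D$, and $\bar R_n$ for the average reward in the trial.

**Theorem 3** *Let Assumptions 1 and 2 hold, with $n\ge2$. There is a universal constant $C$ such that, for every $\lambda\in[0,1]$, Algorithm 1 satisfies*
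$$F_{\rm te}+\lambda F_{\rm tr}\le C(\rho_\lambda+\eta).$$
*When $\lambda=1$, the regrets $\mathcal V(\mathcal D^*)-\mathbb E\bar R_n$ and $\mathcal V(\mathcal D^*)-\mathbb E\mathcal V(\hat{\mathcal D})$ are also at most $C(\sqrt{L/n}\,\log n+\eta)$.*

**Remark 4** *In the range of Theorem 1, $\rho_\lambda$ is thus the minimax order for the hardest class of $N$ rules, separately for each $\nu$. Algorithm 1 attains it without knowing $\nu$. Since $\varphi_h(t)\le h^2/t^2$, taking $\lambda=1$ and $\eta=0$ also bounds the expected number of wrongly treated participants by $2C\sqrt{nL\,\mathbb E[T^{-2}]}$.*

The proof follows the weight of the correct candidate. Its expected logarithm rises with every false recommendation, because of the bonus. Under a correct recommendation, the evidence outweighs the bonus paid to the dissenters unless $q_i$ is already small relative to $\varphi_h(T_i)$. The following lemma makes this precise. It concerns fixed covariates, so it also covers candidates built from earlier covariates. Let $D_i=\mathbb 1\{\hat{\mathcal D}_{i-1}(\boldsymbol X_i)\ne\mathcal D^*(\boldsymbol X_i)\}$.

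**Lemma 5** *Let Assumption 1 hold, with $n\ge2$ and $L\le n$. Condition on $\boldsymbol X_1,\dots,\boldsymbol X_n$, and suppose that they determine all votes. Suppose that some candidate abstains $m$ times and otherwise votes for $\mathcal D^*(\boldsymbol X_i)$. Let $\hat\rho$ be (1) for the empirical distribution of $T_1,\dots,T_n$. Then, conditionally and for a universal $C$,*
$$\mathbb E\sum_{i=1}^n(D_i+q_i)\le C(n\hat\rho+m),\qquad \mathbb E\sum_{i=1}^nT_i(D_i+q_i)\le C\Big(m+\frac{L\log n}{\gamma}\Big).$$

### 3.3 Tradeoff Between the Two Ratios

For $\alpha>0$, let $\nu_\alpha$ be the distribution with $\mathbb P(T\le t)=(4t)^\alpha$ on $(0,1/4]$. This is the boundary case of the margin condition of Mammen and Tsybakov (1999). Put
$$z=\frac Ln,\qquad \ell=\begin{cases}0,&\alpha<2,\\ \log(e/z),&\alpha=2,\\ 1,&\alpha>2.\end{cases}$$
In this subsection, constants depend only on $\alpha$.

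**Corollary 6** *If $\nu=\nu_\alpha$ and $z\le1$, then*
$$\rho_\lambda\asymp z^{\alpha/(2+\alpha)}+\sqrt{\lambda z\ell}.\tag{2}$$
*Suppose further that $n\ge200$ and $N\ge n^2$. Take each ratio in the worst case over problems that satisfy Assumption 1, have effect size distribution $\nu_\alpha$, and have a single-biomarker optimal rule.*

*(a) If $\alpha<2$, Algorithm 1 with $\lambda=1$ makes both ratios $O(z^{\alpha/(2+\alpha)})$. No design improves the order of either.*

*(b) If $\alpha\ge2$, the smallest training ratio has order $\sqrt{z\ell}$. For $\delta\ge\sqrt{z\ell}$, every design with training ratio at most $\delta$ has test ratio at least a constant times*
$$z^{\alpha/(2+\alpha)}+z\ell/\delta.\tag{3}$$
*For a suitable $\lambda$, Algorithm 1 attains the order (3) with training ratio $O(\delta)$.*

As $z\to0$, one design can therefore attain both optimal orders exactly when $\alpha<2$. Because $\varphi_h(t)$ is nonincreasing in $t$, the upper bounds extend to any $\nu$ with $\mathbb P(T\le t)\le Kt^\alpha$, with constants that also depend on $K$. The treatment effects simulated by Gao et al. (2022) satisfy such a bound with $\alpha=1$.

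**Remark 7** *Let the targets be $\delta_{\rm te}\le\delta_{\rm tr}\le1$, and let $\alpha\ne2$. Taking $\lambda=\delta_{\rm te}/\delta_{\rm tr}$ in (2) shows that a sample size of order*
$$\log N\left\{\delta_{\rm te}^{-1-2/\alpha}+\frac1{\delta_{\rm tr}\delta_{\rm te}}\right\}$$
*suffices. In the range of Corollary 6, this order is also necessary. It is a worst-case counterpart of Table 1 of Gao et al. (2022).*

### 3.4 Linear Rules and Comparison with SRAT

The exponents above do not require many covariates. A linear rule has the form $\operatorname{sign}(b_0+\boldsymbol b^\top\boldsymbol x)$.

**Proposition 8** *Fix $d\ge3$ and $\alpha>0$. Consider all problems on $\mathbb R^d$ that satisfy Assumption 1, have effect size distribution $\nu_\alpha$, and have a linear optimal rule. The covariate distribution is unknown and otherwise unrestricted. For $n\ge2$ and $\lambda\in[0,1]$, put $r_n=n^{-\alpha/(2+\alpha)}+\sqrt{\lambda/n}$. Then*
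$$c\,r_n\le\inf_{\rm designs}\ \sup_{\rm problems}\,(F_{\rm te}+\lambda F_{\rm tr})\le C\,r_n\log^3n,$$
*where $c,C>0$ depend only on $d$ and $\alpha$.*

We finally consider SRAT-E, the $\epsilon$-greedy design of Gao et al. (2022). After a randomized pilot, it departs from its current rule with a prescribed probability $\epsilon_i$. Its interim and final rules minimize $\sum_iR_i[1-A_if(\boldsymbol X_i)]^+/\pi_i$ over a class $\mathcal F$.

**Proposition 9** *Fix $\alpha>0$ and the pilot size. Let $\epsilon_i=\epsilon_0i^{-\beta}$, with fixed $\epsilon_0\in(0,1/2]$ and $\beta\in[0,1)$. For all large $n$, there are a problem with effect size distribution $\nu_\alpha$ and a two-rule class $\mathcal F$ containing $\mathcal D^*$ for which SRAT-E has*
$$F_{\rm tr}\ge\epsilon_0n^{-\beta},\qquad F_{\rm te}\ge c\,n^{-(1-\beta)\alpha/(2+\alpha)}.$$
*Here $c>0$ does not depend on $n$. In particular, $F_{\rm tr}+F_{\rm te}$ is at least of order $n^{-\alpha/(2+2\alpha)}$.*

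These schedules include all those in Theorem 11 of Gao et al. (2022). On the same problems, Algorithm 1 with $\lambda=1$ attains order $n^{-\min\{\alpha/(2+\alpha),\,1/2\}}$, with an extra $\sqrt{\log n}$ at $\alpha=2$. This is polynomially smaller for every $\alpha>0$. At $\alpha=1$, the rate improves from $n^{-1/4}$ to $n^{-1/3}$.

## 4. Discussion

For the hardest large classes, the distribution of effect sizes determines whether protecting participants worsens the rate at which the final rule is learned. When small effects are common, exploration adds no more false decisions, in order, than those effects already cause. When they are rare, exploration is the main source of false decisions in the trial.

The results concern worst-case orders. A particular class with regular covariates may be easier, and a tradeoff in constants may remain when $\alpha<2$. Our constants are not optimized, so Remark 7 does not replace simulation in planning a trial. Algorithm 1 takes time proportional to $N$ per patient and reports a majority vote that may lie outside the class. It is open whether a small number of weighted classification fits can give the same guarantees.

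## Appendix A. Preliminaries

The function $\varphi_h(t)$ is nondecreasing in $h$. For any $\nu$ on $(0,1]$,
$$\min(1,L/n)\le\rho_\lambda\le1,\qquad \lambda\gamma\le\rho_\lambda.\tag{4}$$
Indeed, $\Phi(h)=1$ for $h\ge1$, and letting $h\to\infty$ gives the upper bound. For $h<1$, we have $\Phi(h)\ge\lambda h^2$, so the objective in (1) is at least $\max\{L/n,2\sqrt{\lambda L/n}\}$.

For $t\le1/4$, the Kullback–Leibler divergence between the distributions on $\{-1,1\}$ with means $2t$ and $-2t$ is, in either direction,
$$2t\log\frac{1+2t}{1-2t}\le16t^2.\tag{5}$$

We also use three standard facts.

- Ville's inequality: a nonnegative martingale with mean one ever reaches $a>0$ with probability at most $1/a$.
- Pinsker's inequality: total variation distance is at most $\sqrt{{\rm KL}/2}$.
- Sauer's lemma: linear rules produce at most $(b+1)^{d+1}$ labelings of $b$ points in $\mathbb R^d$.

## Appendix B. Proof of Theorem 1

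Write $\rho=\rho_\lambda$ and $c_1=2^{-12}$, and take $h^2=2L/(n\rho)$. By (1), $\Phi(h)\ge\rho/2$. Define
$$g(t)=\frac{c_1\rho}{\Phi(h)}\,\varphi_h(t).$$
The leading factor is at most $1/2$. Considering $t\le h$ and $t>h$ separately gives
$$g\le\tfrac12,\qquad \mathbb Eg(T)=c_1\rho,\qquad t^2g(t)\le h^2\{g(t)+\lambda/2\}.\tag{6}$$

Draw the problem index $J$ uniformly. In this proof, probabilities and both ratios are averaged over $J$. If $\lambda F_{\rm tr}>c_1\rho$, the theorem follows. We may therefore assume that $\lambda F_{\rm tr}\le c_1\rho$.

Introduce a reference problem with the same covariates, in which treatment 1 always has mean $-2T$. Let $\Lambda_i(j)$ be the likelihood ratio of $\boldsymbol H_i$ under problem $j$ to the reference. It is positive and finite. With $\bar\Lambda_i=N^{-1}\sum_j\Lambda_i(j)$, the posterior probability of $j$ is
$$p_i(j)=\frac{\Lambda_i(j)}{N\bar\Lambda_i}.$$
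Define
$$\sigma_j=\inf\{i\ge0:p_i(j)>1/n\},\qquad U=\log\Lambda_{\sigma_J\wedge n}(J).$$

We first bound $\mathbb EU$. Given $\boldsymbol H_{i-1}$, $\boldsymbol X_i$ and $A_i$, the index $J$ has distribution $p_{i-1}$. Problem $j$ differs from the reference only when $A_i=1$ and $\xi_{ij}=1$. Hence (5) gives
$$\mathbb EU\le16\sum_{i=1}^n\mathbb E[\mathbb 1(A_i=1)T_i^2S_i],\qquad S_i=\sum_jp_{i-1}(j)\mathbb 1(\sigma_j\ge i)\xi_{ij}.$$
The coefficients in $S_i$ are determined by $\boldsymbol H_{i-1}$. Each is at most $1/n$, and their sum is at most one. Given $\boldsymbol H_{i-1}$ and $T_i$, the variable $S_i$ therefore has mean $\mu_i\le g(T_i)$ and variance at most $g(T_i)/n$.

If $g(T_i)=0$, then $S_i=0$. Otherwise,
$$S_i\le2g(T_i)+\frac{(S_i-\mu_i)^2}{4g(T_i)},$$
and the last term has conditional mean at most $1/(4n)$. Since $16T_i^2\le1$,
$$\mathbb EU\le32\sum_{i=1}^n\mathbb E[\mathbb 1(A_i=1)T_i^2g(T_i)]+\tfrac14.$$
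A patient given treatment 1 is either wrongly treated or has $\xi_{iJ}=1$. Thus $\sum_i\mathbb P(A_i=1)\le n(F_{\rm tr}+c_1\rho)$. Applying (6), we obtain
$$\mathbb EU\le32nh^2\Big\{c_1\rho+\frac\lambda2(F_{\rm tr}+c_1\rho)\Big\}+\frac14\le64c_1\rho nh^2+\frac14=\frac L{32}+\frac14.\tag{7}$$

We next show that the posterior often stays diffuse. Under problem $j$, the process $1/\Lambda_i(j)$ is a martingale with mean one. Optional stopping gives $\mathbb Ee^{-U}=1$. Since $U^-\le e^{-U}$, it follows from (7) that $\mathbb EU^+\le L/32+5/4$.

Under the mixture, $1/\bar\Lambda_i$ is also a martingale with mean one. By Ville's inequality, $\min_{i\le n}\bar\Lambda_i>N^{-1/4}$ except with probability $N^{-1/4}$. On this event, $\sigma_J\le n$ implies
$$e^U>(N/n)N^{-1/4}\ge N^{1/4}.$$
Markov's inequality and $N\ge40000$ now give
$$\mathbb P(\sigma_J\le n)\le N^{-1/4}+\frac18+\frac5L<0.7.$$
Consequently,
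$$\mathbb E\sum_jp_n(j)^2=\mathbb Ep_n(J)\le0.7+\frac1n\le\frac34.\tag{8}$$

For a new patient, treatment 1 is optimal with posterior probability $\bar\xi=\sum_jp_n(j)\xi_j$. Any reported rule errs with conditional probability at least $\bar\xi(1-\bar\xi)$. Independence of the biomarkers gives
$$\mathbb E[\bar\xi(1-\bar\xi)\mid\boldsymbol H_n,T]=g(T)\{1-g(T)\}\Big\{1-\sum_jp_n(j)^2\Big\}.$$
The new $T$ is independent of $\boldsymbol H_n$, so (6) and (8) yield $F_{\rm te}\ge c_1\rho/8=2^{-15}\rho$. The asserted bound holds on average over $J$, and hence for some $j$. ∎

## Appendix C. Proof of Lemma 5

All expectations are conditional on the covariates. Let $j^*$ be the candidate in the statement. Write $\mathbb E_i$ for expectation given also the history before patient $i$.

**One patient.** The definitions give $\kappa_i\ge q_i$ and $\gamma\le u_i\le\kappa_i$, together with
$$\mathbb E_iY_i=(2D_i-1)T_i,\qquad \mathbb E_iY_i^2\le\frac1{2\kappa_i},\qquad |u_iY_i|\le\frac12.$$
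Since $s\le1/2$ and $u_i^2\le\gamma^2+s\kappa_i$, we have $Z_i\le1$ and
$$\mathbb E_iZ_i^2\le u_i^2/\kappa_i+2s^2\le2s+\gamma^2/\kappa_i.$$
If $j^*$ abstains, its weight does not change. Otherwise its log weight changes by
$$\Delta_i=D_iZ_i-\log\{1+q_i(e^{Z_i}-1)\}\ge(D_i-q_i)Z_i-q_iZ_i^2.$$
Here we used $\log(1+x)\le x$, and $e^x-1\le x+x^2$ for $x\le1$. It follows that
$$\mathbb E_i\Delta_i\ge|D_i-q_i|u_iT_i+sD_i-3sq_i-\gamma^2.\tag{9}$$

We claim that, with $h^2=32s$,
$$|D_i-q_i|u_iT_i\ge q_iu_iT_i\ge4sq_i-2s\varphi_h(T_i).\tag{10}$$
The first inequality holds because $q_i\le1/2$. For the second, there are three cases.

- If $\kappa_iT_i^2\ge16s$, then $\kappa_i\ge s$. Hence $u_i\ge\sqrt{s\kappa_i}$ and $u_iT_i\ge4s$.
- If $T_i\le h$, then $q_i\le1/2=\varphi_h(T_i)/2$, so the right side of (10) is nonpositive.
- Otherwise, $\kappa_i<h^2/(2T_i^2)<1/2$. Then $\lambda>0$ and $q_i\le\lambda\kappa_i\le\varphi_h(T_i)/2$, so the right side is again nonpositive.

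**One stage.** In stage $k$, put $B_k=L/s=2^kL$ and $h_k^2=32L/B_k$. Let $\mathbb E^{(k)}$ denote expectation given the history at the start of the stage. Let $\sum^{(k)}$ run over the patients of the stage, and let $\sum'$ run over those for whom $j^*$ votes. Whether patient $i$ belongs to these sums is determined before $A_i$ is drawn.

The weight of $j^*$ starts at one and never exceeds $N$, so $\sum'\Delta_i\le L$. Summing (9) and using $n\gamma^2\le L$ gives
$$\mathbb E^{(k)}{\sum}'\{|D_i-q_i|u_iT_i+sD_i-3sq_i\}\le2L.\tag{11}$$
Insert (10), divide by $s$, and add the abstentions. With $\hat\Phi$ the empirical version of $\Phi$, we obtain
$$\mathbb E^{(k)}{\sum}^{(k)}q_i\le2B_k+2n\hat\Phi(h_k)+m.\tag{12}$$
The stopping rule also ensures that $\sum^{(k)}q_i\le12B_k+1/2\le13B_k$. Substituting this in (11) gives
$$\mathbb E^{(k)}{\sum}'\{|D_i-q_i|u_iT_i+sD_i\}\le41L.\tag{13}$$

**All stages.** Let $M=n\hat\rho+m$. By (4), $M\ge L$. Let $k^*$ be the first index with $B_k\ge64M$, so that $B_{k^*}\le128M$. Choose $h$ with
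$$L/(nh^2)+\hat\Phi(h)\le2\hat\rho.$$
For $k\ge k^*$, we have $h_k^2\le L/(2M)\le h^2$, and hence $\hat\Phi(h_k)\le2\hat\rho$. The right side of (12) is then at most $2B_k+4M\le3B_k$. By Markov's inequality, such a stage reaches its threshold $12B_k$ with conditional probability at most $1/4$. Therefore
$$\sum_kB_k\,\mathbb P(\text{stage }k\text{ starts})\le\sum_{k<k^*}B_k+\sum_{k\ge k^*}4^{-(k-k^*)}B_k\le3B_{k^*}\le384M.$$
Each stage contributes at most $13B_k$ to $\sum q_i$. By (13), it contributes at most $41B_k$ in expectation to $\sum'D_i$. Abstentions add at most $m$ to $\sum D_i$ over the whole trial. This proves the first assertion.

For the second, note that $|D_i-q_i|\ge(D_i+q_i)/3$ and $u_i\ge\gamma$. Thus (13) bounds $\mathbb E^{(k)}\sum'T_i(D_i+q_i)$ by $123L/\gamma$. Stage $k\ge2$ can start only if $12B_{k-1}\le n/2$, so there are at most $\log_2n$ stages. Abstentions add at most $3m/2$. ∎

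## Appendix D. Proof of Theorem 3

If $L>n$, then $\rho_\lambda=1$ and all the bounds are trivial. Suppose that $L\le n$.

Wherever $\hat{\mathcal D}$ errs, at least half of the interim rules err. Since $\boldsymbol X_i$ is independent of $\hat{\mathcal D}_{i-1}$,
$$F_{\rm te}\le\frac2n\,\mathbb E\sum_iD_i,\qquad \mathcal V(\mathcal D^*)-\mathbb E\mathcal V(\hat{\mathcal D})\le\frac4n\,\mathbb E\sum_iT_iD_i.$$
Patient $i$ is wrongly treated with conditional probability at most $D_i+\kappa_i$, and $\lambda\kappa_i\le q_i+\lambda\gamma$. By (4),
$$F_{\rm te}+\lambda F_{\rm tr}\le\frac3n\,\mathbb E\sum_i(D_i+q_i)+\rho_\lambda.\tag{14}$$
Now apply Lemma 5 and average over the covariates. We have $\mathbb Em\le n\eta$. Also $\mathbb E\hat\rho\le\rho_\lambda$, because the expectation of an infimum is at most the infimum of the expectations. This proves the first bound.

When $\lambda=1$,
$$\mathcal V(\mathcal D^*)-\mathbb E\bar R_n\le\frac2n\,\mathbb E\sum_iT_i(D_i+q_i)+2\gamma.$$
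If $\gamma=\sqrt{L/n}$, both regret bounds follow from the second assertion of Lemma 5. Otherwise $L/n>1/4$, and they follow from boundedness of the rewards. ∎

## Appendix E. Proof of Corollary 6

Since $z\le1$, restricting (1) to $h\le1$ changes it by at most a factor of two. For such $h$, integration gives
$$\Phi(h)\asymp\begin{cases}h^\alpha,&\alpha<2,\\ h^2\{1+\lambda\log(e/h)\},&\alpha=2,\\ h^\alpha+\lambda h^2,&\alpha>2.\end{cases}$$

For $\alpha\ne2$, the lower bound in (2) follows by minimizing $z/h^2$ plus each term separately. The upper bound follows with $h=z^{1/(2+\alpha)}$ if $\alpha<2$, and with $h=\min\{z^{1/(2+\alpha)},(z/\lambda)^{1/4}\}$ if $\alpha>2$.

For $\alpha=2$, the choice $h^4=z/(1+\lambda\ell)$ gives the upper bound. For the lower bound, if $h\le z^{1/8}$, then $\log(e/h)\ge\ell/8$, and the objective is at least a constant times $\sqrt{z(1+\lambda\ell)}$. If $h>z^{1/8}$, then $\Phi(h)\gtrsim z^{1/4}\gtrsim\sqrt{z(1+\ell)}$. This proves (2).

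Part (a) and the first assertion of (b) follow from Theorems 1 and 3 and Remark 2.

Now suppose that the worst-case training ratio is at most $\delta$. Theorem 1 with $\lambda=0$ gives the first term of (3). For every $\lambda$, it also bounds the worst-case test ratio below by $c\sqrt{\lambda z\ell}-\lambda\delta$, where we may take $c\le1$. The choice $\lambda=c^2z\ell/(4\delta^2)\le1$ gives the second term.

For attainability, let $y$ denote (3), and take $\lambda=y/(2\delta)\le1$. Then $\sqrt{\lambda z\ell}\le y$, so $\rho_\lambda\lesssim y$. Theorem 3 gives $F_{\rm te}\lesssim y$ and $F_{\rm tr}\lesssim y/\lambda=2\delta$. ∎

## Appendix F. Proof of Proposition 8

**Upper bound.** We build candidates from past covariates, following the sequential covering idea of Wu et al. (2023b). Put $k=\lceil(d+3)\log_2(2n+1)\rceil$. Divide patients $2,\dots,n$ into blocks $(b,2b]$, for $b=1,2,4,\dots$ with $b<n$, truncating the last block at $n$.

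All candidates abstain on patient 1. For each block, a candidate specifies the index of a linear labeling of $\boldsymbol X_1,\dots,\boldsymbol X_b$, and at most $k$ times at which to abstain. At the other times in the block, it votes with the first linear rule that realizes this labeling, in a fixed enumeration of the rules with rational coefficients. Every linear labeling of a finite set has such a realization. An index that names no labeling gives an abstention. By Sauer's lemma, allowing duplicates, we can take
$$N=(n+1)^{(d+1+k)\lceil\log_2n\rceil},\qquad L=O(\log^3n).$$

Call a block bad if some linear rule agrees with $\mathcal D^*$ on $\boldsymbol X_1,\dots,\boldsymbol X_b$ but disagrees on more than $k$ of $\boldsymbol X_{b+1},\dots,\boldsymbol X_{2b}$. For this definition, extend the covariate sequence beyond $n$ if necessary. Swapping each pair $(\boldsymbol X_l,\boldsymbol X_{b+l})$ independently with probability $1/2$ preserves the joint distribution. For a fixed labeling with more than $k$ disagreements, the chance that all of them fall in the second half is at most $2^{-k}$. The probability of any bad block is therefore at most $n(2n+1)^{d+1}2^{-k}\le1/n$.

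If no block is bad, some candidate never votes wrongly and abstains $m\le1+k\lceil\log_2n\rceil\le2L$ times. The interim rules still depend only on the past, so (14) remains valid. When $L\le n$, Lemma 5 and (4) give
$$F_{\rm te}+\lambda F_{\rm tr}\lesssim\rho_\lambda+L/n+1/n\lesssim\rho_\lambda,$$
and (2) gives the claim. The finitely many $n$ with $L>n$ are absorbed in $C$.

**Lower bound.** We use a standard two-point argument over disjoint cells. Fix $t\le1/4$, and put $\mu=(4t)^\alpha$. Choose distinct unit vectors $\omega_1,\dots,\omega_K\in\mathbb R^2$. Let $\boldsymbol X=(T,W)$, padded with zeros, where $T\sim\nu_\alpha$. If $T>t$, set $W=0$. Otherwise draw $W$ uniformly from the $\omega_j$.

Define $\mathcal D_0\equiv-1$ and $\mathcal D_j=\operatorname{sign}(\omega_j^\top W-1)$, and generate rewards in problem $j$ as in Example 1. Problems 0 and $j$ differ only on the cell $W=\omega_j$, which has probability $\mu/K$.

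Let $F^0_{\rm tr}$ be the training ratio in problem 0. In that problem, the expected number of patients in the $K$ cells who receive treatment 1 is at most $n\min(\mu,F^0_{\rm tr})$. By (5) and the chain rule, the divergence from problem 0 to some problem $j$ is at most
$$16t^2n\min(\mu,F^0_{\rm tr})/K.\tag{15}$$
If (15) is at most $1/2$, apply Pinsker's inequality to the fraction of cell $j$ on which $\hat{\mathcal D}=1$. The two test ratios sum to at least $\mu/(2K)$, so one of them is at least $\mu/(4K)$.

First take $K=1$ and $4t=(2n)^{-1/(2+\alpha)}$. Then (15) is at most $1/2$, which gives the lower bound $(2n)^{-\alpha/(2+\alpha)}/4$.

Next, for $\lambda>0$, take $t=1/4$ and $K=\lceil\sqrt{n/\lambda}\,\rceil$. If $F^0_{\rm tr}>K/(2n)$, then $\lambda F^0_{\rm tr}\ge\sqrt{\lambda/n}/2$. Otherwise (15) is at most $1/2$, and some test ratio is at least $\sqrt{\lambda/n}/8$. The larger of the two lower bounds is at least $c\,r_n$. ∎

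## Appendix G. Proof of Proposition 9

Each treatment has probability at least $\epsilon_i\ge\epsilon_0n^{-\beta}$, which proves the training bound.

Let $X$ be uniform on $(0,1]$, and put
$$T=X^{1/\alpha}/4,\qquad \mu=n^{-(1-\beta)\alpha/(2+\alpha)}.$$
Take $\mathcal F=\{f_0,f_1\}$, with $f_0\equiv-1$ and $f_1(x)=\operatorname{sign}(\mu-x)$. Let the reward lie in $\{-1,1\}$ with mean $ATf_1(X)$, so that $\mathcal D^*=f_1$.

On this class the hinge loss equals $1-Af(X)$. OWL therefore reports $f_0$ whenever
$$S_0+\sum_{i=1}^n\zeta_i<0,\qquad \zeta_i=\mathbb 1(X_i\le\mu)A_iR_i/\pi_i,$$
where the contribution $S_0$ of the pilot is bounded.

Given the past, $X_i$ and $A_i$, the variable $A_iR_i$ lies in $\{-1,1\}$ and has mean $T_if_1(X_i)$. The value of $\pi_i$ depends only on the exploration coin. The $\zeta_i$ are thus independent, with
$$0\le\mathbb E\zeta_i\le\frac{\mu^{1+1/\alpha}}2,\qquad \mathbb E\zeta_i^2=\frac{\mu}{\epsilon_i(1-\epsilon_i)},\qquad \mathbb E|\zeta_i|^3\le\frac{2\mu}{\epsilon_i^2}.$$
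Their sum has variance of order $\mu n^{1+\beta}\to\infty$. Its Lyapunov ratio is $O\{(\mu n^{1-\beta})^{-1/2}\}\to0$. Its squared mean divided by its variance is $O(n^{1-\beta}\mu^{1+2/\alpha})=O(1)$.

By Lyapunov's central limit theorem, OWL reports $f_0$ with probability bounded away from zero for large $n$. That rule errs on a set of probability $\mu$, which proves the test bound. The last assertion follows from
$$\min\Big\{\beta,\ \frac{(1-\beta)\alpha}{2+\alpha}\Big\}\le\frac{\alpha}{2+2\alpha}.\qquad∎$$
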